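# Self-organization without annealing in a noisy neural field map with weak long-range excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves that a neural field self-organizing map with time-invariant parameters can unfold from every initial state into a topographic map of any prescribed accuracy. The model is a variant of the one studied by Detorakis, Chaillet and Rougier. It has exponential firing rates, strong uniform inhibition and weak synaptic noise. A weak, nearly affine long-range kernel acts both on its squared-distance input and on its learning rule. The sheet is a ball of dimension $q$. The stimuli have a Lipschitz density, bounded below, on a bounded Lipschitz open set of dimension $m\ge q$. For suitable parameters, we show that every stable equilibrium of the learning dynamics is close to a nondegenerate optimal transport map, which is a homeomorphism onto its image when $m=q$. A large network of $N$ units with a small constant learning rate $\gamma$ comes close to such a map after $O(N/\gamma)$ stimuli on average. From $O(N^2/\gamma)$ stimuli onward, it is close to one with high probability at each time.

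**Keywords:** self-organizing maps, neural fields, topographic maps, optimal transport, metastability.

## 1 Introduction

A self-organizing map (SOM) is meant to turn a random stream of stimuli into an ordered representation on a sheet of neurons [1]. Mathematical proofs that it does so are essentially confined to a chain of units with scalar stimuli [2, 3]. In higher dimension, standard networks have no absorbing ordered set [4], and the known positive results concern ordering with positive probability or special equilibria [3]. Even on a chain, narrow neighborhoods create disordered metastable states [5]. The usual remedy is annealing: a wide neighborhood orders the map, and is then shrunk to refine it.

A cortex that must remain able to reorganize cannot rely on such a schedule. This motivated the time-invariant algorithm of [6] and its neural field version [7]. Detorakis, Chaillet and Rougier [8] asked whether the latter converges to a proper map of the input space. They gave conditions for local exponential stability under one fixed stimulus. At the corresponding equilibrium all units have the same weight, so this result does not describe the map formed by a stream of stimuli. They also point out that, with a fixed neighborhood, unfolding cannot be guaranteed and depends on the initial weights.

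In this work, we show that a fixed neighborhood can provide both global unfolding and arbitrarily fine resolution, in every dimension. We use a distinctive feature of the rule in [7, 8]: the plasticity of a unit is gated by the lateral excitation it receives. In our variant this gate is the unit's own rate plus a weak long-range term. The local part spreads the weights according to the stimulus law, but is indifferent to which unit takes which weight. The long-range part settles this assignment through an optimal transport problem. The main step is to prove that all degenerate solutions of that problem are unstable and that the others are uniformly nondegenerate. To our knowledge, no earlier theorem gives unfolding at arbitrary resolution, from all initial states and in polynomial time, for a multidimensional SOM with fixed parameters. The result concerns the variant of Section 2, not the rectified difference-of-Gaussians model simulated in [8].

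Several ingredients come from earlier work. Pooling the input through the neighborhood kernel to obtain an energy is due to Luttrell and Heskes [9, 10]; see [11] for the soft version. Topography was formulated as a quadratic assignment problem in [12]. Our limit problem is the entropic inner-product Gromov–Wasserstein problem. Without entropy, its global optimizers are Brenier maps composed with a linear map if a cross-covariance matrix is assumed to have full rank [13]; see also [14, 15]. Here that rank condition is proved, for all stable critical points. To pass from equilibria to trajectories we use the standard Witten Laplacian identity [16], in the spirit of saddle-escape estimates such as [17].

Section 2 presents the model, Section 3 the main results, and Section 4 their consequences for formation and reorganization. Section 5 discusses their scope. The proofs are in Section 6.

## 2 A noisy self-organizing neural field

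### 2.1 Population dynamics

We consider $N$ units at positions $r_1,\dots,r_N$ in the closed unit ball $\Omega\subset\mathbb R^q$. Unit $i$ has a feed-forward weight $w_i\in Q=[0,1]^m$, with $m\ge q$. The neighborhood operator is
$$(H\varphi)_i=\varphi_i+\frac{\varepsilon}{N}\sum_j k(r_i,r_j)\varphi_j, \tag{1}$$
where $\varepsilon>0$ and $k$ is a smooth symmetric kernel close to
$$k_0(r,r')=1+r\cdot r'.$$
This kernel is nonnegative. Up to a factor, $r\cdot r'$ is the leading term of a wide Gaussian kernel whose row and column means have been removed.

Given a stimulus $s\in Q$, the potentials obey
$$\tau\dot u_i=-u_i-\frac{\kappa}{N}\sum_j e^{u_j}+\kappa+(HI)_i,\qquad I_j=-\frac{|w_j-s|^2}{2\rho^2}. \tag{2}$$
Here $\rho$ is the tuning width. The constant $\kappa$ is the strength of a uniform inhibition and of the tonic excitation that balances it. The unique steady state has firing rates
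$$a_i(s)=e^{(HI)_i-\theta},\qquad\text{where}\quad e^\theta\Big(1+\frac\theta\kappa\Big)=\frac1N\sum_je^{(HI)_j}. \tag{3}$$
It attracts all solutions. Indeed, the differences between the numbers $u_i-(HI)_i$ decay like $e^{-t/\tau}$, which leaves a scalar equation with decreasing right-hand side.

### 2.2 The learning process

Stimuli $s_0,s_1,\dots$ are drawn independently from a law $\mu$. At each presentation the field settles to (3), and then
$$w_i^{n+1}=\operatorname{Proj}_Q\Big(w_i^n+\gamma\,(s_n-w_i^n)\,(Ha(s_n))_i+\sqrt{2\gamma\varepsilon D}\;\zeta_i^n\Big). \tag{4}$$
The $\zeta_i^n$ are independent standard Gaussian vectors, and $D>0$ measures the synaptic noise. No parameter depends on $n$.

The Hebbian term in (4) has the form used in [8], namely $s-w$ times an excitatory kernel applied to the firing rates. Our kernels and nonlinearities differ from those simulated there. We have also added two features to the general model of [8]: the pooling of the input by $H$, and the noise.

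## 3 Conditions for self-organization

### 3.1 Setting and target maps

Let $\lambda$ be the uniform probability measure on $\Omega$.

**Assumption 1.** The measures $\frac1N\sum_i\delta_{r_i}$ converge weakly to $\lambda$ as $N\to\infty$. The law $\mu$ has a density $p$ that vanishes outside an open set $X\subset Q$ with Lipschitz boundary. On $X$, the density is Lipschitz and bounded below by a positive constant.

The set $X$ may have holes or several components. Let $\mathcal P$ be the compact space of probability measures on $\Omega\times Q$, with the Wasserstein distance $W_2$. Let $\mathcal P_\lambda$ consist of those with first marginal $\lambda$. A *coupling* is an element of $\mathcal P_\lambda$ with second marginal $\mu$. We write $x=(r,w)$ and
$$M(\pi)=\int w\,r^{\top}d\pi\in\mathbb R^{m\times q}.$$

Let $B\in\mathbb R^{m\times q}$ have rank $q$. By Brenier's theorem [18], there is an a.e. unique gradient $\nabla\Psi_B$ of a convex function that sends the law of $B^\top s$, $s\sim\mu$, to $\lambda$. Define
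$$S_B(s)=\nabla\Psi_B(B^\top s),\qquad \Gamma_B=\text{law of }(S_B(s),s).$$
By the same theorem, $\Gamma_B$ is the unique coupling $\sigma$ that maximizes $\int w\cdot Br\,d\sigma$.

We use two theorems of Caffarelli on Brenier maps between densities bounded above and below on bounded open sets with negligible boundaries.

- If the target is convex, the map is continuous and injective [19].
- If both sets are convex, the map is Hölder up to the boundary. The constants depend only on the dimension, the density bounds, and the inner and outer radii of the sets [20].

Hence, when $m=q$, the map $S_B$ is a homeomorphism from $X$ onto an open subset of $\Omega$ of full measure. When $m>q$, it extracts $q$ linear features and applies a monotone map to them.

For a constant $b>0$ given by Theorem 1, the target maps are indexed by
$$\mathcal B=\{B:\ \sigma_{\min}(B)\ge b,\ \ B=M(\Gamma_B)\},$$
where $\sigma_{\min}$ is the $q$-th singular value. This bounded family does not depend on the network parameters or on the required accuracy.

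### 3.2 Equilibrium patterns

A state of the network is described by $\pi_{\mathbf w}=\frac1N\sum_i\delta_{(r_i,w_i)}\in\mathcal P$. Let $g$ be the centered Gaussian density on $\mathbb R^m$ with covariance $\rho^2\mathrm{Id}$, and let $\eta=\varepsilon/\rho^2$. For $\pi\in\mathcal P$, set
$$J_\pi(r,s)=\frac12\int k(r,r')|w'-s|^2\,\pi(dx'),\qquad Z_\pi(s)=\int g(w-s)e^{-\eta J_\pi(r,s)}\,\pi(dx).$$
The *response* $R_\pi\in\mathcal P$ is the law of $(r,s)$ under
$$Z_\pi(s)^{-1}g(w-s)e^{-\eta J_\pi(r,s)}\,\pi(dx)\,\mu(ds).$$
For $\pi=\pi_{\mathbf w}$, this amounts to drawing a stimulus and then a unit in proportion to its firing rate. The *topographic error* is
$$\operatorname{err}(\pi)=\inf_{B\in\mathcal B}\max\{W_2(\pi,\Gamma_B),\,W_2(R_\pi,\Gamma_B)\}. \tag{5}$$
It is small when both the weights and the evoked activity follow one of the maps $S_B$. It is continuous in $\pi$ and does not involve $\kappa$.

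Put $c_\rho=(2\pi\rho^2)^{m/2}$, and let $\theta(z)$ solve $e^\theta(1+\theta/\kappa)=c_\rho z$. Define $L_\kappa(z)=c_\rho\int_1^ze^{-\theta(z')}dz'$ and $L_\infty=\log$. By the implicit function theorem, $L_\kappa\to L_\infty$ with all derivatives, locally uniformly on $(0,\infty)$. The energy is
$$E(\pi)=-\frac1\eta\int L_\kappa(Z_\pi(s))\,\mu(ds).$$
With $a_\pi(x,s)=L_\kappa'(Z_\pi(s))\,g(w-s)e^{-\eta J_\pi(r,s)}$, its first variation is
$$V_\pi(x)=-\frac1\eta\int a_\pi(x,s)\mu(ds)+U_\pi(x),\qquad U_\pi(x)=\frac12\iint k(r,r')|w-s|^2a_\pi(x',s)\,\pi(dx')\mu(ds). \tag{6}$$
For $\pi=\pi_{\mathbf w}$ we have $a_\pi(x_i,s)=a_i(s)$, and differentiation gives
$$\int(s-w_i)(Ha(s))_i\,\mu(ds)=-\varepsilon\nabla_wV_{\pi_{\mathbf w}}(x_i)=-\varepsilon\nabla_{w_i}\big(NE(\pi_{\mathbf w})\big). \tag{7}$$
So (4) is a noisy gradient descent. Its free energy is $F=E+D\operatorname{Ent}$, where $\operatorname{Ent}\ge0$ is the entropy relative to the probability measure $\lambda\otimes dw$. Densities on $\Omega\times Q$ are always taken with respect to this measure.

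A *test field* is a smooth map $\xi:\Omega\times Q\to\mathbb R^m$ with $\xi_j=0$ when $w_j\in\{0,1\}$. Let $\pi^t$ be the image of $\pi$ under the flow of $\dot w=\xi(r,w)$, and set
$$Y_\xi(\pi)=\int(\xi\cdot\nabla_wV_\pi-D\operatorname{div}_w\xi)\,d\pi,\qquad Y'_\xi(\pi)=\frac{d}{dt}Y_\xi(\pi^t)\Big|_{t=0}.$$
When $\pi$ has a smooth positive density, these are the first two derivatives of $F(\pi^t)$ at $0$. We call $\pi\in\mathcal P_\lambda$ an *equilibrium* if $Y_\xi(\pi)=0$ for all $\xi$. We call it *stable* if moreover $Y'_\xi(\pi)\ge0$ for all $\xi$. This is a weak requirement, met by every local minimizer of $F$ on $\mathcal P_\lambda$.

Both $Y_\xi$ and $Y'_\xi$ are built from $L_\kappa'(Z_\pi)$, $L_\kappa''(Z_\pi)$ and integrals of smooth kernels, and $Z_\pi$ is bounded away from $0$ and $\infty$ on $Q$. They are therefore continuous on $\mathcal P$, and converge uniformly as $\kappa\to\infty$.

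### 3.3 Stable equilibria are topographic

**Theorem 1.** *Let Assumption 1 hold. There is $b>0$, depending only on $q$, $m$ and $\sup p$, with the following property. For every $\delta\in(0,1)$ there are positive thresholds $D_0(\delta)$, $\rho_0(\delta,D)$ and $\kappa_0(\delta,D,\rho,k)$, which also depend on $q$ and $\mu$, such that if*
$$0<D<D_0,\qquad 0<\rho<\rho_0,\qquad \varepsilon=\rho^{5/2},\qquad \sup|k-k_0|<\rho_0,\qquad \kappa>\kappa_0, \tag{8}$$
*then every stable equilibrium satisfies $\operatorname{err}(\pi)<\delta/2$.*

Condition (8) asks for weak noise, sharp tuning, weak long-range excitation and strong inhibition, chosen in this order. The noise may be as weak as desired. The term $r\cdot r'$ cannot be dropped: with a constant kernel, the dynamics would ignore the positions of the units.

### 3.4 Self-organization from every initial state

**Theorem 2.** *Let Assumption 1 and (8) hold. There are constants $C$ and $N_0$, independent of $N$ and $\gamma$, and numbers $\gamma_0(N)>0$, such that for $N\ge N_0$, $0<\gamma<\gamma_0(N)$ and every initial state $\mathbf w^0\in Q^N$:*

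*(i) for every $n\ge CN^2/\gamma$,*
$$\mathbb P\big(\operatorname{err}(\pi_{\mathbf w^n})<\delta\big)\ge1-\delta;$$

*(ii) the first $n$ such that $\operatorname{err}(\pi_{\mathbf w^n})<\delta$ has expectation at most $CN/\gamma$.*

The noise level $D$ is fixed as $N$ grows. The polynomial bounds therefore do not come from noise-driven crossing of macroscopic barriers, whose height is proportional to $N$. They come from the absence of disordered traps established in Theorem 1.

## 4 Formation and reorganization of maps

### 4.1 Formation

**Corollary 1.** *Under the assumptions of Theorem 2, for each $n\ge CN^2/\gamma$ the following hold with probability at least $1-\delta$.*

*(a) The distortion $\int\min_i|s-w_i^n|^2\mu(ds)$ is less than $\delta^2$, and $W_2(\frac1N\sum_i\delta_{w_i^n},\mu)<\delta$.*

*(b) If $m=q$ and $X$ is convex, there is a homeomorphism $T:\Omega\to\overline X$ with*
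$$\Big(\frac1N\sum_i|w_i^n-T(r_i)|^2\Big)^{1/2}\le\delta+K\delta^\alpha .$$
*Both $T$ and $T^{-1}$ are $\alpha$-Hölder with constant $K$, where $K$ and $\alpha$ depend only on $\mu$.*

*(c) If $m=q$ and $\mu$ is uniform on a ball, $T$ is a similarity.*

Item (a) says that, up to the error $\delta$, the density of weights equals the density of stimuli. The magnification exponent is thus $1$ in every dimension, compared with $2/3$ for Kohonen's chain [21]. In case (c), the $\delta x$–$\delta y$ diagram used in [8] to assess map quality concentrates on a straight line.

### 4.2 Reorganization

**Corollary 2.** *Fix $\delta$ and finitely many laws satisfying Assumption 1. One choice of parameters satisfies the hypotheses of Theorem 2 for all of them. Suppose that the stimulus law switches among them at prescribed times. At every step at least $CN^2/\gamma$ after the latest switch, the error relative to the current law is less than $\delta$ with probability at least $1-\delta$.*

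For example, take $m=q=2$ and remove a disk from a square skin patch. With no change of parameters, the network approaches a homeomorphism from the remaining skin onto a subset of the sheet of full area. The territory of the lost skin is taken over, as in the simulations of [7].

## 5 Conclusion

We have shown that a time-invariant neural field can form topographic maps of arbitrary accuracy from any initial weights, and we have identified these maps. The link between stability and topography suggested in [8] holds in this model, provided stability refers to the learning dynamics under the whole stimulus law.

The positions of the units enter only through $k$. The results therefore transfer to any sheet mapped onto the ball by a homeomorphism $\chi$ that preserves normalized volume, with the kernel $k(\chi(r),\chi(r'))$. The concentric map of [22] does this for the square.

The thresholds in (8) and the constant $C$ come from compactness arguments and are not explicit. The proof uses the pooling to obtain an energy, the exponential activation to equalize mean firing rates, and the noise to exclude microscopic traps. We do not know whether the conclusions hold without these features.

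## 6 Proofs of the results

We write $\operatorname{KL}$ for relative entropy. In Sections 6.2 and 6.4, $\kappa=\infty$ and $\eta=\sqrt\rho$, and constants are independent of $\rho$ and of $k$ with $\sup|k-k_0|\le1$.

### 6.1 Form of the equilibria

**Lemma 1.** *An equilibrium $\pi$ has the smooth positive density*
$$\pi(r,w)=e^{-V_\pi(r,w)/D}\Big/\int_Qe^{-V_\pi(r,w')/D}dw'. \tag{9}$$
*If it is stable, then every continuous $\varphi$ with $\int_Q\varphi\,\pi\,dw=0$ for all $r$ satisfies*
$$\mathcal Q(\varphi):=\frac{d^2}{dt^2}E\big((1+t\varphi)\pi\big)\Big|_{t=0}+D\int\varphi^2d\pi\ge0. \tag{10}$$

*Proof.* Let $\zeta$ be smooth on $[0,\infty)$ and vanish beyond $1/2$, with $\zeta(0)=0$ and $\zeta'(0)=1$. Take the test field whose only nonzero component is $\xi_j=\ell\zeta(w_j/\ell)$. As $\ell\to0$, we get $Y_\xi(\pi)\to-D\pi(w_j=0)$. The opposite faces are treated in the same way, so $\pi$ does not charge $\Omega\times\partial Q$.

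Next take $\xi=\psi(r)e^{V_\pi/D}\xi_0(w)$, with $\xi_0$ supported in the interior of $Q$. Then $\int\psi\,e^{V_\pi/D}\operatorname{div}\xi_0\,d\pi=0$. For a.e. $r$, the conditional law of $w$ multiplied by $e^{V_\pi/D}$ therefore has zero distributional gradient. This gives (9).

By uniform approximation, it suffices to prove (10) when $f=\varphi\pi$ is smooth. Let $f_j$ be the average of $f$ over $w_1,\dots,w_j$, so that $f_0=f$ and $f_m=0$. Define
$$\xi_j=-\frac1\pi\int_0^{w_j}(f_{j-1}-f_j)\,dw_j .$$
This is a test field, and $-\operatorname{div}_w(\pi\xi)=f$. Thus $\pi^t=\pi+tf+t^2\tilde f+O(t^3)$ uniformly, with $\int_Q\tilde f\,dw=0$. By (9), $V_\pi+D\log\pi$ depends only on $r$, so $\tilde f$ does not contribute to the second derivative of $F(\pi^t)$. Hence $\mathcal Q(\varphi)=Y'_\xi(\pi)\ge0$. ∎

### 6.2 The limit of sharp tuning

For any $B\in\mathbb R^{m\times q}$, let $\pi_{B,D}$ be the coupling that minimizes
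$$\Phi_B(\sigma)=-2\int w\cdot Br\,d\sigma+D\operatorname{Ent}(\sigma).$$
It exists and is unique, by lower semicontinuity and strict convexity of the entropy.

For $\sigma\in\mathcal P$, put
$$h_\sigma(s)=\int g(w-s)\sigma(dx),\qquad P_{\sigma,s}(dx)=\frac{g(w-s)\sigma(dx)}{h_\sigma(s)}.$$
If $\Theta(x,s)$ is bounded by $K$ and $K$-Lipschitz in $s\in Q$, then
$$\Big|\iint\Theta(x,s)P_{\sigma,s}(dx)\mu(ds)-\int\Theta(x,w)\sigma(dx)\Big|\le K\big(\|p-h_\sigma\|_{L^1}+\sqrt m\,\rho\big). \tag{11}$$
To see this, extend $\Theta$ to $s\in\mathbb R^m$ by projecting onto $Q$, and replace $p$ by $h_\sigma$. The pair $(x,s)$ then has law $\sigma(dx)g(w-s)ds$, under which $|s-w|$ has mean at most $\sqrt m\rho$.

If $\sigma$ is a coupling, then $h_\sigma=g*p$. Assumption 1 gives $\|p(\cdot+y)-p\|_{L^1}\le C|y|$. By the interior cone property, it also gives $g*p\ge c>0$ on $X$ for $\rho\le1$. Therefore
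$$\|p-g*p\|_{L^1}\le C\rho,\qquad \operatorname{KL}(p\,\|\,g*p)\le\frac1c\int p\,(p-g*p)_+\le C\rho. \tag{12}$$

**Lemma 2.** *Fix $D>0$. Let $\rho_n\to0$ and $k_n\to k_0$ uniformly. Let $\pi_n$ be corresponding equilibria that converge weakly to $\pi$, and put $B=M(\pi)$. Then $\pi=\pi_{B,D}$. Moreover $\pi_n\to\pi$ in total variation, $R_{\pi_n}\to\pi$ weakly, and $\|p-h_{\pi_n}\|_{L^1}\to0$.*

*Proof.* Freeze $J_n=J_{\pi_n}$ and $U_n=U_{\pi_n}$. Both are uniformly bounded, because $a_{\pi_n}(\cdot,s)\pi_n$ is a probability measure. For $\sigma\in\mathcal P_\lambda$, define
$$Z_n^\sigma(s)=\int g(w-s)e^{-\eta J_n(r,s)}\sigma(dx),$$
$$F_n(\sigma)=\frac1\eta\int\log\frac{p}{Z^\sigma_n}\,d\mu+\int U_n\,d\sigma+D\operatorname{Ent}(\sigma).$$
Apply $\log z\le z-1$ to $z=Z_n^\sigma/Z_{\pi_n}$, and then use (6) and (9). This gives
$$F_n(\sigma)-F_n(\pi_n)\ge\int V_{\pi_n}d(\sigma-\pi_n)+D\operatorname{Ent}(\sigma)-D\operatorname{Ent}(\pi_n)=D\operatorname{KL}(\sigma\|\pi_n), \tag{13}$$
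which is the usual entropy bound for convex mean-field problems [23].

Since $Z^\sigma_n=h_\sigma\int e^{-\eta J_n}dP_{\sigma,s}$, we have, uniformly in $\sigma$,
$$F_n(\sigma)=\frac{\operatorname{KL}(p\|h_\sigma)}{\eta}+\iint J_n\,dP_{\sigma,s}\,d\mu+\int U_n\,d\sigma+D\operatorname{Ent}(\sigma)+O(\eta). \tag{14}$$
By (12)–(14), $F_n(\pi_n)\le F_n(\lambda\otimes\mu)\le C$. Hence $\operatorname{KL}(p\|h_{\pi_n})\le C\eta$, and Pinsker's inequality gives $\|p-h_{\pi_n}\|_{L^1}\to0$. In particular, $\pi$ is a coupling.

Next, $a_{\pi_n}(x,s)\pi_n(dx)=(1+O(\eta))P_{\pi_n,s}(dx)$. So (11) shows that $R_{\pi_n}\to\pi$ weakly and that $U_n-J_n\to0$ uniformly on $\Omega\times Q$. Also, $J_n$ converges uniformly to
$$J(r,w)=\frac12\int(1+r\cdot r')|w'-w|^2\pi(dx')=-w\cdot Br+j_1(r)+j_2(w)$$
for some continuous $j_1,j_2$. Here we used $\int r'd\lambda=0$.

Let $\sigma$ be a coupling of finite entropy. Since $\rho/\eta\to0$, relations (11), (12) and (14) give
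$$F_n(\sigma)\to2\int J\,d\sigma+D\operatorname{Ent}(\sigma).$$
For $\pi_n$, we drop the nonnegative first term of (14) and use lower semicontinuity:
$$\liminf F_n(\pi_n)\ge2\int J\,d\pi+D\operatorname{Ent}(\pi).$$
The integrals of $j_1$ and $j_2$ are the same for all couplings. So (13) yields
$$D\limsup\operatorname{KL}(\sigma\|\pi_n)\le\Phi_B(\sigma)-\Phi_B(\pi).$$
Thus $\pi$ minimizes $\Phi_B$. Taking $\sigma=\pi$ gives $\operatorname{KL}(\pi\|\pi_n)\to0$, hence convergence in total variation. ∎

### 6.3 A gap for the smallest singular value

Let $\pi=\pi_{B,D}$ satisfy $M(\pi)=B$, and put $\beta=\sigma_{\min}(B)$. Choose unit vectors $e\in\mathbb R^q$ and $e'\in\mathbb R^m$ with $Be=\beta e'$ and $B^\top e'=\beta e$. Write $r=\bar r+ye$ and $w=\bar w+ze'$, with $\bar r\perp e$ and $\bar w\perp e'$. Then
$$w\cdot Br=\bar w\cdot B\bar r+\beta yz,\qquad\int yz\,d\pi=\beta.$$
Let $\bar\pi$ be the law of $(\bar r,\bar w)$ under $\pi$. Following an idea of [24], we keep $\bar\pi$ and redraw the remaining coordinates:
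$$\sigma_0=\bar\pi(d\bar r,d\bar w)\,\lambda(dy\mid\bar r)\,\mu(dz\mid\bar w).$$
This is a coupling. Since $\Omega$ is a ball, it is invariant under $y\mapsto-y$.

**Lemma 3.** *There is $v>0$, depending only on $q$, $m$ and $\sup p$, such that*
$$\int y^2\big(z-c(r,\bar w)\big)^2d\sigma_0\ge v\quad\text{for every measurable }c. \tag{15}$$
*Put $b=v/(2\sqrt m)$. If $D<v/2$, then either $\beta\ge b$, or $\beta=0$ and $\pi=\sigma_0$.*

*Proof.* We have $\sigma_0(|y|<t)\le Ct$. Given $(r,\bar w)$, the variable $z$ has density at most $\sup p/\bar p(\bar w)$, where $\bar p$ is the density of $\bar w$ (with $\bar p=1$ if $m=1$). As $\bar w$ ranges over a projection of $Q$, integration gives $\sigma_0(|z-c|<t)\le Ct$. Choose $t$ so that these two bounds add up to $1/2$. Then (15) holds with $v=t^4/2$.

Let $\tilde z=z-\int z\,\mu(dz\mid\bar w)$ and $\bar v=\int y^2\tilde z^2d\sigma_0\ge v$. Under $\sigma_0$, the variables $y$ and $\tilde z$ are independent and centered given $(\bar r,\bar w)$. For $0\le t\le1/\sqrt m$, the measure $\sigma_t=(1+ty\tilde z)\sigma_0$ is therefore a coupling with the same $\bar\pi$. It satisfies
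$$\int yz\,d\sigma_t=t\bar v,\qquad\operatorname{KL}(\sigma_t\|\sigma_0)\le t^2\bar v.$$
Among couplings with this $\bar\pi$, the chain rule for entropy gives
$$\Phi_B(\sigma)=\text{const}-2\beta\int yz\,d\sigma+D\operatorname{KL}(\sigma\|\sigma_0).$$
Comparing $\pi$ with $\sigma_t$, we obtain
$$-2\beta^2+D\operatorname{KL}(\pi\|\sigma_0)\le-t\bar v\,(2\beta-Dt).$$
If $\beta=0$, the choice $t=0$ gives $\pi=\sigma_0$. If $\beta>0$, take $t=\min\{1/\sqrt m,\beta/D\}$, which gives $\beta\ge tv/2$. The case $t=\beta/D$ would force $D\ge v/2$. So $t=1/\sqrt m$ and $\beta\ge b$. ∎

### 6.4 Degenerate equilibria are unstable

**Lemma 4.** *In Lemma 2, suppose that $D<v/2$ and that every $\pi_n$ is stable. Then $\sigma_{\min}(B)\ge b$.*

*Proof.* Otherwise Lemma 3 gives $\beta=0$ and $\pi=\sigma_0$. The energy penalizes changes of the law of $w$ with the large factor $1/\eta$, so we build a perturbation that leaves this law exactly unchanged.

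Let $r^*=\bar r-ye$, and define
$$\hat\pi_n(r,w)=\min\{\pi_n(r,w),\pi_n(r^*,w)\},\qquad c_n(r)=\frac{\int_Qz\,\hat\pi_n\,dw}{\int_Q\hat\pi_n\,dw},$$
$$f_n=y\,(z-c_n(r))\,\hat\pi_n,\qquad\varphi_n=f_n/\pi_n .$$
The function $\varphi_n$ is continuous, and $|\varphi_n|\le\sqrt m$. The signed measure $f_n$ has zero $r$-marginal by the choice of $c_n$. It has zero $w$-marginal because it is odd under $r\mapsto r^*$.

Put $v_n=\int y^2(z-c_n)^2d\hat\pi_n$. Since $\pi$ is invariant under the reflection, Lemma 2 gives $\hat\pi_n\to\pi$ in total variation. By (15), $v_n\ge v-o(1)$. Moreover, with $|\cdot|$ the Frobenius norm,
$$\int\varphi_n^2\,d\pi_n\le v_n,\qquad|M(f_n)|\ge e'\cdot M(f_n)e=v_n. \tag{16}$$

Along $(1+t\varphi_n)\pi_n$, the function $h$ does not change, while $J$ becomes $J_n+tJ'_n$, where $J_n'=J_{f_n}$ is uniformly bounded and Lipschitz in $s$. Write $P_s=P_{\pi_n,s}$, and note that $\int\varphi_n\,dP_s=0$. Then
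$$E\big((1+t\varphi_n)\pi_n\big)=\text{const}-\frac1\eta\int\log\big(1+A_s(t)\big)\mu(ds),$$
where
$$A_s(t)=\int\big(e^{-\eta(J_n+tJ_n')}-1\big)(1+t\varphi_n)\,dP_s .$$
Uniformly in $s$, both $A_s(0)$ and $A_s'(0)$ are $O(\eta)$, and $A_s''(0)=-2\eta\int J'_n\varphi_n\,dP_s+O(\eta^2)$. By (11) and Lemma 2, the second derivative of the energy at $t=0$ is therefore
$$2\iint J_n'\varphi_n\,dP_s\,d\mu+O(\eta)=\iint(1+r\cdot r')|w-w'|^2f_n(dx)f_n(dx')+o(1).$$
Expand the last integrand. Both marginals of $f_n$ vanish, so only the term $-2(r\cdot r')(w\cdot w')$ contributes. Its integral is $-2|M(f_n)|^2$. By (16),
$$\mathcal Q(\varphi_n)\le-2v_n^2+Dv_n+o(1).$$
This is negative for large $n$, which contradicts (10). ∎

### 6.5 Proof of Theorem 1

Take $b$ from Lemma 3.

*Choice of $D_0$.* We claim that there is $D_0\in(0,v/2)$ with the following property: if $D<D_0$, $B=M(\pi_{B,D})$ and $\sigma_{\min}(B)\ge b$, then
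$$W_2(\pi_{B,D},\Gamma_{B'})<\delta/2\quad\text{for some }B'\in\mathcal B. \tag{17}$$
Otherwise there are counterexamples with $D_j\to0$, $B_j\to B$ and $\pi_{B_j,D_j}\to\pi$. Then $B=M(\pi)$ and $\sigma_{\min}(B)\ge b$. Since $\operatorname{Ent}\ge0$, passing to the limit in the minimization gives
$$\int w\cdot Br\,d\pi\ge\int w\cdot Br\,d\sigma$$
for every coupling $\sigma$ of finite entropy. Such couplings are dense among all couplings. Indeed, by the standard block approximation, one may replace $\sigma$ on each product $A\times A'$ of small cells by $\sigma(A\times A')\,\lambda(\cdot\mid A)\otimes\mu(\cdot\mid A')$. Hence $\pi=\Gamma_B$ and $B\in\mathcal B$, a contradiction.

*Choice of $\rho_0$.* Fix $D<D_0$ and take $\kappa=\infty$. If no $\rho_0$ worked, there would be $\rho_n\to0$, $k_n\to k_0$ and stable equilibria $\pi_n$ with $\operatorname{err}(\pi_n)\ge\delta/2$. By Lemmas 2 and 4, along a subsequence, $\pi_n$ and $R_{\pi_n}$ converge to the same measure $\pi_{B,D}$, which satisfies (17). This is a contradiction.

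*Choice of $\kappa_0$.* Now fix $\rho$ and $k$ as well. Suppose that there are stable equilibria with error at least $\delta/2$ for a sequence $\kappa_j\to\infty$. By uniform convergence of $Y_\xi$ and $Y'_\xi$, any limit point is a stable equilibrium for $\kappa=\infty$. Its error is at least $\delta/2$, which has just been excluded. ∎

### 6.6 Proof of Theorem 2

Constants may now depend on the parameters in (8), but not on $N$, $\gamma$ or the initial state. Let $G$ be the probability measure on $Q^N$ with density proportional to $e^{-NE(\pi_{\mathbf w})/D}$, and let
$$\mathcal A=\{\mathbf w:\operatorname{err}(\pi_{\mathbf w})\ge\delta/2\}.$$

**Step 1: a functional inequality.** We show that, for large $N$ and all $f\in H^1(Q^N)$,
$$\int_{\mathcal A}f^2dG\le C\int|\nabla f|^2dG+\frac CN\int f^2dG. \tag{18}$$
By density we may take $f$ smooth. For a test field $\xi$, put
$$\partial=\sum_i\xi(r_i,w_i)\cdot\nabla_{w_i},\qquad \Lambda=\frac ND\,Y_\xi(\pi_{\mathbf w}).$$
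Then $\partial\Lambda=\frac ND Y'_\xi(\pi_{\mathbf w})$. Since $\xi$ is tangent to the faces of $Q$, integration by parts gives $\int\partial\psi\,dG=\int\psi\Lambda\,dG$ for smooth $\psi$. Expand $\int(\partial f-\Lambda f/2)^2dG\ge0$ and apply this identity to $\psi=\Lambda f^2$. We obtain
$$\int\Big(\frac{N^2Y_\xi^2}{4D^2}-\frac{NY'_\xi}{2D}\Big)f^2dG\le\int(\partial f)^2dG. \tag{19}$$

Let $\pi\in\mathcal P_\lambda$ have error at least $\delta/2$. By Theorem 1, some $\xi$ satisfies $Y_\xi(\pi)\ne0$ or $Y'_\xi(\pi)<0$. In either case there is $c>0$ such that, for large $N$, the bracket in (19) is at least $cN$ on a fixed neighborhood of $\pi$ in $\mathcal P$.

Choose a cutoff $\chi:\mathcal P\to[0,1]$, supported in this neighborhood and equal to $1$ near $\pi$, that is a smooth function of finitely many integrals of smooth functions. Then $|\partial\chi(\pi_{\mathbf w})|\le C$, while $(\partial f)^2\le CN|\nabla f|^2$. Applying (19) to $\chi f$ bounds $\int\chi^2f^2dG$ by the right-hand side of (18).

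The interiors of finitely many sets $\{\chi=1\}$ cover the compact set $\mathcal P_\lambda\cap\{\operatorname{err}\ge\delta/2\}$. Together with $\{\operatorname{err}<\delta/2\}$, they form an open neighborhood of $\mathcal P_\lambda$. By Assumption 1, this neighborhood contains every $\pi_{\mathbf w}$ for large $N$. Summing over the cutoffs gives (18).

**Step 2: the limit diffusion.** Let $\mathbf w(t)$ solve
$$d\mathbf w=-\nabla\big(NE(\pi_{\mathbf w})\big)dt+\sqrt{2D}\,d\mathcal W$$
in $Q^N$ with normal reflection, where $\mathcal W$ is a standard Brownian motion. Its generator $\mathcal L$ is self-adjoint and nonpositive in $L^2(G)$. Let $f_t$ be the density of $\mathbf w(t)$ with respect to $G$, and let $\omega(t)=\mathbb P(\mathbf w(t)\in\mathcal A)$.

By (7), the drift of each unit is bounded independently of $N$. The Girsanov density on $[0,1]$ relative to reflected Brownian motion thus has second moment at most $e^{CN}$. That motion has density at most $e^{CN}$ at time $1$, and $G$ has density at least $e^{-CN}$. Consequently
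$$\|f_1\|_{L^2(G)}\le e^{CN},\qquad\int f_1\log f_1\,dG\le CN.$$
Entropy dissipation gives $4D\int_1^\infty\!\int|\nabla\sqrt{f_t}|^2dG\,dt\le CN$. Applying (18) to $\sqrt{f_t}$, we get
$$\frac1T\int_t^{t+T}\omega\le\frac{CN}{T}+\frac CN\qquad(t\ge1,\ T>0). \tag{20}$$

To bound $\omega$ at a fixed time, note that
$$\omega(1+z)=\langle f_1,e^{z\mathcal L}\mathbf 1_{\mathcal A}\rangle_{L^2(G)}$$
extends holomorphically to $\operatorname{Re}z>0$. It is bounded by $e^{CN}$ there, and by $1$ on the positive axis. The two-constants theorem in each quadrant gives $|\omega(1+z)|\le e^{CN|\arg z|}$. Cauchy's estimate on the disk $|z-t|\le t/(2N)$ then gives $|\omega'(1+t)|\le CN/t$. Combining this with (20) on $[1+t,\,1+t+\sqrt t\,]$, we obtain
$$\omega(1+t)\le C\Big(\frac N{\sqrt t}+\frac1N\Big). \tag{21}$$

**Step 3: the online process.** Fix $N$ and a horizon $T$. Realize the $\zeta^n$ as normalized increments of $\mathcal W$ over intervals of length $\gamma\varepsilon$. By (7), the recursion (4) is the projected Euler scheme of the diffusion, plus $\gamma$ times bounded martingale differences. By Doob's inequality, the maximal partial sum of these extra terms up to time $T$ is $O(\sqrt\gamma)$ in $L^2$.

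In each coordinate, both the scheme and the diffusion are obtained by applying the Skorokhod map of $[0,1]$ to their accumulated increments. This map is Lipschitz for the uniform norm [25], and the drift is Lipschitz. Gronwall's lemma therefore gives
$$\sup_{t\le T}\big|\mathbf w^{\lfloor t/(\gamma\varepsilon)\rfloor}-\mathbf w(t)\big|\to0\quad\text{in probability as }\gamma\to0, \tag{22}$$
uniformly in the initial state.

By (21), we have $\omega(C_1N^2)\le\delta/2$ for a suitable $C_1$ and all large $N$. Let $n_1=\lfloor C_1N^2/(\gamma\varepsilon)\rfloor$. The error is uniformly continuous on $Q^N$. So (22) shows that, for small $\gamma$, the probability in (i) is at least $1-\delta$ at $n=n_1$, from every initial state. Conditioning on $\mathbf w^{n-n_1}$ extends this to all $n\ge n_1$.

By (20), there is $C_2$ such that, for large $N$, every initial state admits a time $t\le C_2N$ with $\omega(t)\le1/4$. By (22), for small $\gamma$, the process (4) reaches $\{\operatorname{err}<\delta\}$ within $C_2N/(\gamma\varepsilon)$ steps with probability at least $1/2$, from every state. The Markov property gives (ii). ∎

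### 6.7 Proof of Corollary 1

On the event in Theorem 2(i), there is $B\in\mathcal B$ such that a uniformly chosen pair $(r_i,w_i^n)$ can be coupled with $(S_B(s),s)$, $s\sim\mu$, at root-mean-square distance less than $\delta$. Comparing the second components gives (a).

For (b), let $T=S_B^{-1}$. The singular values of $B$ lie in $[b,\sqrt m]$, so [20] applies to $\nabla\Psi_B$ and to its inverse with constants depending only on $\mu$. In the coupling above,
$$|w_i^n-T(r_i)|\le|w_i^n-s|+K|S_B(s)-r_i|^\alpha .$$
The inequalities of Minkowski and Jensen give the claim.

For (c), let $X$ have center $s_*$ and radius $R$. Write $B=OP$, with $O$ orthogonal and $P$ symmetric positive definite. The map
$$s\mapsto O^\top(s-s_*)/R=P^{-1}B^\top(s-s_*)/R$$
sends $\mu$ to $\lambda$. It is the gradient of a convex quadratic function evaluated at $B^\top s$. By uniqueness it equals $S_B$. ∎

### 6.8 Proof of Corollary 2

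Choose $D$, then $\rho$ and $k$, then $\kappa$, $N$ and $\gamma$, each time meeting the finitely many thresholds. Take the largest of the constants $C$. Since Theorem 2 holds for every initial state, it applies to the state at the latest switch. ∎

## References

[1] T. Kohonen. Self-organized formation of topologically correct feature maps. *Biol. Cybern.* 43, 1982.

[2] M. Cottrell, J.-C. Fort. Étude d'un processus d'auto-organisation. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.

[3] M. Cottrell, J.-C. Fort, G. Pagès. Theoretical aspects of the SOM algorithm. *Neurocomputing* 21, 1998.

[4] J.-C. Fort, G. Pagès. About the Kohonen algorithm: strong or weak self-organization? *Neural Networks* 9, 1996.

[5] E. Erwin, K. Obermayer, K. Schulten. Self-organizing maps: stationary states, metastability and convergence rate. *Biol. Cybern.* 67, 1992.

[6] N. Rougier, Y. Boniface. Dynamic self-organising map. *Neurocomputing* 74, 2011.

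[7] G. Detorakis, N. Rougier. A neural field model of the somatosensory cortex: formation, maintenance and reorganization of ordered topographic maps. *PLoS ONE* 7, 2012.

[8] G. Detorakis, A. Chaillet, N. Rougier. Stability analysis of a neural field self-organizing map. *J. Math. Neurosci.* 10, 2020.

[9] S. Luttrell. A Bayesian analysis of self-organizing maps. *Neural Comput.* 6, 1994.

[10] T. Heskes. Energy functions for self-organizing maps. In *Kohonen Maps*, Elsevier, 1999.

[11] T. Graepel, M. Burger, K. Obermayer. Phase transitions in stochastic self-organizing maps. *Phys. Rev. E* 56, 1997.

[12] G. Goodhill, T. Sejnowski. A unifying objective function for topographic mappings. *Neural Comput.* 9, 1997.

[13] T. Vayer. *A contribution to optimal transport on incomparable spaces.* PhD thesis, 2020.

[14] T. Dumont, T. Lacombe, F.-X. Vialard. On the existence of Monge maps for the Gromov–Wasserstein problem. arXiv:2210.11945.

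[15] O. Sebbouh, M. Cuturi, G. Peyré. Structured transforms across spaces with cost-regularized optimal transport. arXiv:2311.05788.

[16] E. Witten. Supersymmetry and Morse theory. *J. Differential Geom.* 17, 1982.

[17] Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

[18] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.

[19] L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5, 1992.

[20] L. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.* 45, 1992.

[21] H. Ritter, K. Schulten. On the stationary state of Kohonen's self-organizing sensory mapping. *Biol. Cybern.* 54, 1986.

[22] P. Shirley, K. Chiu. A low distortion map between disk and square. *J. Graphics Tools* 2, 1997.

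[23] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.

[24] G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.* 41, 2010.

[25] Ł. Kruk, J. Lehoczky, K. Ramanan, S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.* 35, 2007.
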